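# Blur Thresholds for the Equivalence of Cauchy and Gaussian Noise in Image Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study when deblurring under Cauchy noise is the same statistical problem as deblurring under Gaussian noise. We consider $n\times n$ images with values in $[0,1]$, a known periodic blur and a fixed known noise level $\xi$, and let $n\to\infty$. The Le Cam distance between the Cauchy model and the Gaussian model with variance $2\xi^2$ is bounded in terms of the singular values of the blur. It tends to zero for every bounded point spread function of bounded variation and fixed physical size. Every restoration method for one noise then has a counterpart for the other with asymptotically the same error distribution. When the blur width $b$, measured in pixels, varies with $n$, two different thresholds appear. For blurs of order $\beta>1$, Cauchy data can be converted into Gaussian data of variance $2\xi^2+o(1)$ above $b=n^{1/\beta}$, while the two models become equivalent at $b=n^{(\beta+1)/(2\beta)}$. For Gaussian blur, the first threshold is polylogarithmic and the second is $\sqrt n$. These thresholds are sharp up to powers of $\log n$. For horizontal motion blur and blurs of order $\beta\le1$, equivalence fails for every choice of variance.

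**AMS subject classifications:** 62B15, 62G08, 60G44, 94A08

**Key words:** Cauchy noise, image restoration, Le Cam distance, asymptotic equivalence, martingale embedding.

## 1 Introduction

Images recorded by radar and biomedical devices are often degraded by both blur and impulsive noise. A standard model for this degradation is
$$f=Hu+\eta,$$
where $u\in\mathbb R^m$ is an $n\times n$ image, $m=n^2$, $H$ is a blur matrix, and the entries of $\eta$ are independent with the Cauchy density
$$p(x)=\frac1\pi\,\frac{\xi}{\xi^2+x^2}.$$
Since $\eta$ has no mean, methods designed for Gaussian noise cannot be applied to $f$ directly.

The usual remedy is to rebuild them one at a time. Sciacchitano et al. [16] combined total variation with the Cauchy likelihood and made the model convex by means of a median filtered image $u_0$. Mei et al. [12] treated the original nonconvex likelihood. Later work adapted low-rank priors [9], neural networks [18] and nonconvex regularizers [1]. Chen and Wang [6] proposed the model
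$$\min_u\ \sum_i\varphi(\|d_iu\|)+\frac\alpha2\Big(\sum_i\log\big(\gamma^2+(Hu-f)_i^2\big)+\mu\|Hu-u_0\|^2\Big),\tag{1.1}$$
with a concave potential $\varphi$ and the discrete gradient $d_i$, and tested it on average, motion, Gaussian and disk kernels. These works leave open whether the Cauchy problem really differs from the Gaussian one, and which Gaussian noise level it should be compared with.

Le Cam's theory [10] makes this question precise. Two models are asymptotically equivalent if the data of each can be randomized into data of the other, with vanishing total variation error and without knowledge of the unknown. The first nonparametric results of this type are [3, 13]. The closest earlier work is by Grama and Nussbaum [8], who proved equivalence of non-Gaussian and Gaussian regression for univariate Hölder functions of smoothness above $1/2$, using a Hungarian construction. Related counterexamples at smoothness $1/2$ appear in [4], and Reiß [15] treated multivariate regression with Gaussian errors. Cai and Zhou [5] showed that bin medians are asymptotically Gaussian. For Cauchy noise this gives the effective variance $\pi^2\xi^2/4$, which exceeds the inverse Fisher information $2\xi^2$. Lou et al. [11] constructed entrywise conversions of Laplace, Erlang and uniform noise at the price of a larger variance. None of these results covers the range of a general blur, which may be anisotropic, have spectral zeros and change with $n$.

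In this paper, we compare the two noises over all images in $[0,1]^m$, with $\xi$ fixed and $H$ periodic. Let $s_1\ge s_2\ge\cdots$ be the singular values of $H$. We prove four results.

- The Le Cam distance to the Gaussian model with variance $2\xi^2$ is at most $C(\log n)^5\max_k\min\{\sqrt k\,s_k,\,k/n\}+C/m$. A similar bound holds for every translation invariant class of blurred images (Theorem 3.1).
- If $s_n$ exceeds $n^{-1/2}$, with logarithmic margins in both the index and the size, then these Gaussian data cannot imitate Cauchy data (Theorem 3.2).
- Conversion from Cauchy to Gaussian data, with variance $2\xi^2+o(1)$, needs much less. It suffices that $H$ damps all wavelengths below a polylogarithmic number of pixels to $o(1/n)$ (Theorem 3.3).
- Such a conversion is impossible if a fixed fraction of the singular values exceeds $\sqrt{\log m}/n$ (Theorem 3.4).

For standard kernels these results give the thresholds stated in the abstract. Between the two thresholds, Cauchy data are strictly more informative than Gaussian data of variance $2\xi^2(1+1/\log m)$.

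The equivalence proof embeds the noise in Brownian motion, as in the central limit theorems of Eldan et al. [7], and uses the sample splitting of [13]. Its main ingredient is a triangular rotation of the Brownian motion, which replaces the Hungarian construction and needs no spatial localization. The one-way conversion combines conditioning on residuals, as in Pitman [14], with the positive part of a signed kernel, as in [11].

Section 2 introduces the models and a conversion algorithm. Section 3 proves the four theorems, and Section 4 applies them to standard blurring kernels. Conclusions are drawn in Section 5.

## 2 The models and the conversion algorithm

### 2.1 Basic notation

Pixels are indexed by $J=\mathbb Z_n^2$, and $L=\log m$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_q$ the $\ell_q$ or $L^q$ norm, and $\|\cdot\|_F$ the Frobenius norm. The horizontal periodic forward difference is $D_x^+$. The density of $N(0,aI)$ is $\phi_a$, the standard normal distribution function is $\Phi$, and $Z$ is a standard normal variable or vector. Positive constants $c,C$ depend only on $\xi$ and on constants in the hypotheses. We always take $n$ sufficiently large.

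Put $\sigma^2=2\xi^2$ and $\psi(x)=-p'(x)/p(x)=2x/(\xi^2+x^2)$. The function $\psi$ and its derivatives are bounded, and direct integration gives
$$E\psi(\eta_i)=E\psi''(\eta_i)=0,\qquad E\psi(\eta_i)^2=E\psi'(\eta_i)=\sigma^{-2},\qquad E\psi(\eta_i)^4=\tfrac32\sigma^{-4}.$$
For an orthogonal projection $P$, write
$$M(x)=P\,\mathrm{diag}\big(\psi'(x_i)-\sigma^{-2}\big)P,\qquad\text{so that}\quad\|M(x)-M(x')\|\le C\|x-x'\|_\infty .$$

Suppose that $P$ acts in dimension at most $m$ and that $P_{ii}\le\ell$ for all $i$. For independent centred variables with $|\zeta_i|\le1$, we have
$$\Pr\big(|\langle x,\zeta\rangle|>\lambda\|x\|\big)\le2e^{-\lambda^2/2},\qquad \Pr\big(\|P\,\mathrm{diag}(\zeta)P\|>\lambda\sqrt\ell\,\big)\le2m\,e^{-\lambda^2/8}.\tag{2.1}$$
The first bound is Hoeffding's inequality. The second is its matrix version [17, Theorem 1.3], applied to $\sum_i\zeta_i\,Pe_ie_i^TP$, for which $\sum_i(Pe_ie_i^TP)^2\preceq\ell P$.

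### 2.2 Statistical models

For a set $\Theta\subset[0,1]^m$ of blurred images, consider the models
$$\mathcal C:\ f=\theta+\eta,\qquad\qquad\mathcal G_\tau:\ y=\theta+\tau Z,\qquad\qquad\theta\in\Theta.$$

**Definition 2.1** (Deficiency and Le Cam distance [10]). *For models $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, let*
$$\delta(\mathcal E,\mathcal F)=\inf_K\sup_{\theta\in\Theta}\mathrm{TV}(KP_\theta,Q_\theta),\qquad\Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\}.$$
*Here $K$ ranges over Markov kernels, and $\mathrm{TV}\in[0,1]$ is the total variation distance. The models are asymptotically equivalent if $\Delta\to0$.*

**Remark 2.1.** (a) If $\delta(\mathcal C,\mathcal G_\tau)\to0$, any Gaussian restoration method can be applied to the converted data. The law of its output, and hence of its PSNR and SSIM, is asymptotically the same as under Gaussian noise, uniformly in the image. If $\Delta\to0$, then every Cauchy method, including (1.1), is likewise matched by a Gaussian method.

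(b) In $\mathcal C$, and in $\mathcal G_\tau$ with $\tau\ge\sigma$, Pinsker's inequality shows that the laws at $\theta$ and $\theta'$ are within $C\|\theta-\theta'\|$ in total variation.

**Assumption 2.1.** The matrix $H$ is periodic convolution with a known kernel $h\ge0$ of sum one, and $\Theta=H[0,1]^m$.

The singular values of $H$ are the moduli of its eigenvalues $\hat h(\omega)$, where $\omega\in\mathbb Z^2\cap(-n/2,n/2]^2$.

For the algorithm and Theorem 3.1, we only need $\Theta\subset[0,1]^m$ to be invariant under translations of $J$. Define
$$w_k=\min_{\dim V<k}\ \sup_{\theta\in\Theta}\frac{\mathrm{dist}(\theta,V)}{n},\qquad\varepsilon(\Theta)=\max_{1\le k\le m}\min\Big\{\sqrt k\,w_k,\ \frac kn\Big\},$$
where $V$ ranges over linear subspaces. Under Assumption 2.1 we have $w_k\le s_k$, because $\|u\|\le n$.

We also need a bounded substitute for a Cauchy observation.

**Lemma 2.1.** *There is a function $g$ with $|g|\le CL$ and $|Eg(x+\eta_i)-x|\le m^{-2}$ for $|x|\le2$.*

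*Proof.* Write $\arcsin z=\sum_{l\ge0}c_lz^{2l+1}$, where $c_l>0$ and $\sum c_l=\pi/2$. With $k=\lceil L\rceil$, the function $k\sum_{l<k}c_l\sin^{2l+1}(x/k)$ differs from $x$ by at most $\frac\pi2k(2/k)^{2k+1}\le m^{-2}$ on $[-2,2]$. It is a combination of exponentials $e^{\mathrm i\omega x}$ with $|\omega|\le2$, whose coefficients have total modulus at most $\pi k/2$. Since $Ee^{\mathrm i\omega\eta_i}=e^{-\xi|\omega|}$, multiplying each coefficient by $e^{\xi|\omega|}$ gives $g$. □

### 2.3 Conversion algorithm

The algorithm has four components.

• **Subspaces.** Average the projection onto a subspace attaining $w_k$ over all translations. The resulting matrix $\bar P$ commutes with translations and satisfies
$$0\preceq\bar P\preceq I,\qquad\mathrm{tr}\,\bar P\le k,\qquad\langle\theta,(I-\bar P)\theta\rangle\le mw_k^2\quad(\theta\in\Theta).$$
Its eigenspaces with eigenvalue at least $1/2$ span a translation invariant space $E_k$, with $\dim E_k\le2k$ and $\mathrm{dist}(\theta,E_k)^2\le2mw_k^2$.

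Let $j_*=\lceil\log_2m\rceil$. Put $V_0=\{0\}$, $V_j=E_2+E_4+\cdots+E_{2^j}$ for $0<j<j_*$, and $V_{j_*}=\mathbb R^m$. Let $P_j$ be the projection onto $V_j$, and $Q_j=P_j-P_{j-1}$. A projection that commutes with translations has constant diagonal. Hence, for $1\le j\le j_*$,
$$(P_j)_{ii}\le\ell_j:=2^{j+2}/m,\qquad\|Q_j\theta\|\le\sqrt{2m}\,w_{2^{j-1}}\quad(\theta\in\Theta).\tag{2.2}$$

• **Pilot estimate.** Define the norm $\|v\|_*=\max_j\ell_j^{-1/2}\|Q_jv\|_\infty$ and fix a finite $1$-net of $\Theta$ in this norm. Let $\pi(z)$ be the first point of the net that is nearest to $z$. Then $\|\theta-\pi(z)\|_*\le2\|z-\theta\|_*+1$ for $\theta\in\Theta$.

• **Rotation.** Given a diagonal matrix $D$, let $j_0\ge0$ be the largest index such that $\|Dv\|\ge\|v\|/2$ for all $v\in V_{j_0}$. Block Gram–Schmidt orthogonalization, with a polar decomposition in each block, gives
$$D=UR\quad\text{on }V_{j_0}.$$
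Here $U$ is an isometry, $RV_j=V_j$ for $j\le j_0$, and each diagonal block $R_j=Q_jRQ_j$ is symmetric and positive definite on the range of $Q_j$. Complete $U$ by Gram–Schmidt to an orthogonal matrix $U(D)$, which is a Borel function of $D$.

• **Local kernels.** Let $F(x)=\xi\tan(\pi(\Phi(x)-\frac12))$, so that $F(Z)$ has density $p$. Put $S=\psi\circ F$. Since $F'\le C(1+F^2)$, the derivative $S'$ is bounded. For $0\le s\le1$, define
$$\Gamma(s,x)=E\,S'(x+\sqrt{1-s}\,Z),\qquad\gamma(s)^2=\tfrac12E\,\Gamma(s,\sqrt s\,Z)^2,\qquad\gamma(s)\ge0.$$

Let $B$ be a standard Brownian motion in $\mathbb R^m$, with law $\mathbb P_0$. Itô's formula gives $S(B_i(1))=\int_0^1\Gamma(s,B_i(s))\,dB_i(s)$, so $\int_0^1\gamma^2=1/(2\sigma^2)$. Moreover, $\Gamma(s,B_i(s))$ is a bounded martingale starting at $E[ZS(Z)]>0$. Thus $c\le\gamma(s)\le C$.

For $A\subset J$, let $\chi_A$ be the diagonal projection onto the pixels in $A$. Set
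$$D(s)=\gamma(s)^{-1}\chi_A\,\mathrm{diag}\big(\Gamma(s,B_i(s))\big),\qquad U(s)=U(D(s)),$$
$$X=\big(F(B_i(1))\big)_{i\in A},\qquad Y=2\sigma^2\int_0^1\gamma(s)U(s)^T\,dB(s).$$
By Lévy's characterization, $\int U^TdB$ is a Brownian motion, so $Y\sim N(0,2\sigma^2I)$. Under $\mathbb P_0$, let $K_A$ be the conditional law of $Y$ given $X$, and let $K_A'$ be that of $X$ given $Y$.

**Algorithm 2.1** (Conversion of Cauchy data into Gaussian data).

1. Input $f$. Draw $A$ by keeping each pixel independently with probability $1/2$.
2. Put $\hat\theta=\pi(2\chi_Ag(f))$. Apply $K_{A^c}$ to $(f-\hat\theta)_{A^c}$ and add $\hat\theta$ to obtain $y'$.
3. Put $\hat\theta'=\pi(y')$. Apply $K_A$ to $(f-\hat\theta')_A$ and add $\hat\theta'$ to obtain $y''$.
4. Output $y=(y'+y'')/2$.

## 3 Equivalence analysis

### 3.1 Equivalence of the two models

We first bound the error made by replacing $D$ with a rotation. At level $j$, only the part of $D^2-I$ seen by $V_j$ matters.

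**Proposition 3.1** (Rotation estimate). *If $j\le j_0$ and $v=Q_jv$, then*
$$\|(D-U)v\|\le2\|P_j(D^2-I)v\|.$$

*Proof.* On $V_{j_0}$ we have $R^TR=P_{j_0}D^2P_{j_0}$ and $\|R^{-1}\|\le2$. Since $R$ is block upper triangular,
$$Rv=P_{j-1}Rv+R_jv,\qquad P_jR^{-T}v=R_j^{-1}v,\qquad P_jR^{-T}=P_jR^{-T}P_j.$$
The inequality $|x-1|\le|x-1/x|$ for $x>0$, applied to the eigenvalues of $R_j$, gives
$$\|(D-U)v\|^2=\|(R-I)v\|^2\le\|P_{j-1}Rv\|^2+\|(R_j-R_j^{-1})v\|^2=\|P_j(R-R^{-T})v\|^2.$$
Finally, $P_j(R-R^{-T})v=P_jR^{-T}(R^TR-I)v=P_jR^{-T}P_j(D^2-I)v$. □

Call $A$ *balanced* if $\|P_j(2\chi_A-I)P_j\|\le5\sqrt{\ell_jL}$ for all $j$. The complement of a balanced set is balanced. By (2.1), the set drawn in Algorithm 2.1 is balanced with probability at least $1-1/m$.

**Proposition 3.2** (Local conversion). *Let $A$ be balanced, $t\in\mathbb R^m$ and $t^{(j)}=Q_jt$. The kernel $K_A$ maps the law of $(t+\eta)_A$ to $N(t,2\sigma^2I)$, and $K_A'$ maps it back, each with total variation error at most $Cr(t)$, where*
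$$r(t)=\sqrt L\sum_j\sqrt{\ell_j}\,\|t^{(j)}\|+\Big(\sum_j\|t^{(j)}\|_4\Big)^2 .$$

*Proof.* Since $r(t)\ge\|t\|_4^2\ge\|t\|_\infty^2$, we may assume that $\|t\|_\infty$ is below a small constant. For scalar $z$, put $\lambda_z(x)=p(F(x)-z)/p(F(x))$. Define measures on path space by
$$\frac{d\mathbb P_t}{d\mathbb P_0}=\prod_{i\in A}\lambda_{t_i}(B_i(1)),\qquad\frac{d\mathbb Q_t}{d\mathbb P_0}=\exp\Big(\frac{\langle t,Y\rangle}{2\sigma^2}-\frac{\|t\|^2}{4\sigma^2}\Big).$$
Under $\mathbb P_t$, the vector $X$ has the law of $(t+\eta)_A$. Under $\mathbb Q_t$, we have $Y\sim N(t,2\sigma^2I)$.

The first density is a function of $X$, and the second is a function of $Y$. Hence $K_A$ is the conditional law of $Y$ given $X$ under $\mathbb P_t$, and $K_A'$ is that of $X$ given $Y$ under $\mathbb Q_t$. Both errors are therefore at most $\mathrm{TV}(\mathbb P_t,\mathbb Q_t)$.

We have $\log\lambda_z(x)=\int_0^z\psi(F(x)-z')\,dz'$ and $|\psi'(x)|+|\psi''(x)|\le C/(1+x^2)$. Uniformly in $x$ and $|z|\le1$, it follows that
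$$\lambda_z\ge c,\qquad\lambda_z=1+O(z),\qquad\lambda_z'=zS'+O(z^2).$$
By Itô's formula and Girsanov's theorem, under $\mathbb P_t$ the coordinate $B_i$, $i\in A$, has the drift
$$\partial_x\log E\lambda_{t_i}(x+\sqrt{1-s}\,Z)=t_i\Gamma(s,x)+O(t_i^2),\qquad x=B_i(s).$$
The other coordinates have no drift. Under $\mathbb Q_t$, the drift of $B$ is $\gamma(s)U(s)t$. The relative entropy is half the expected integral of the squared difference of the drifts. Pinsker's inequality thus yields
$$\mathrm{TV}(\mathbb P_t,\mathbb Q_t)\le C\|t\|_4^2+C\sup_s\big(E\|(D(s)-U(s))t\|^2\big)^{1/2},\tag{3.1}$$
where $E$ refers to $\mathbb P_t$ from now on.

Fix $s$. The entries of $D$ are bounded and independent under $\mathbb P_t$. Under $\mathbb P_0$ the mean of $D^2$ is $2\chi_A$, so $|(ED^2-2\chi_A)_{ii}|\le C|t_i|\le1/4$. Put
$$N_j=\|P_j(D^2-ED^2)P_j\|+\|P_j(2\chi_A-I)P_j\|.$$
By (2.1) and balance, $EN_j^2\le C\ell_jL$.

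If $j\le j_0$, Proposition 3.1 and Hölder's inequality give
$$\|(D-U)t^{(j)}\|\le CN_j\|t^{(j)}\|+C\|t\|_4\|t^{(j)}\|_4.\tag{3.2}$$
If $j>j_0$, some unit vector $v\in V_j$ has $\|Dv\|^2<1/4$. This forces $N_j\ge1/2$, so (3.2) holds again because $\|D-U\|\le C$. Summing (3.2) over $j$ and inserting the result into (3.1) proves the claim. □

The global result follows by centring at the pilot estimates.

**Theorem 3.1** (Equivalence). *For every translation invariant $\Theta\subset[0,1]^m$,*
$$\Delta(\mathcal C,\mathcal G_\sigma)\le C\big(L^5\varepsilon(\Theta)+m^{-1}\big).$$
*Algorithm 2.1 attains this bound from $\mathcal C$ to $\mathcal G_\sigma$. Under Assumption 2.1, $\varepsilon(\Theta)\le\max_k\min\{\sqrt k\,s_k,\,k/n\}$.*

*Proof.* Let $y',y''$ be $N(\theta,2\sigma^2I)$ vectors, independent of each other and of $(A,f)$. Consider the three models that observe
$$(A,f),\qquad(A,f_A,y'),\qquad(A,y'',y').$$
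The first is equivalent to $\mathcal C$. The third is equivalent to $\mathcal G_\sigma$, since $(y'+y'')/2$ is sufficient.

Let $z$ be either $2\chi_Ag(f)$ or $y'$. Its entries are independent and either bounded by $CL$ or Gaussian, and their means are within $m^{-2}$ of those of $\theta$. As $\|Q_je_i\|^2\le\ell_j$, inequality (2.1), or the Gaussian tail bound, gives $\|z-\theta\|_*\le CL^{3/2}$ with probability at least $1-1/m$.

On this event, put $t=\theta-\pi(z)$ and $k=2^{j-1}$. By (2.2),
$$\|t^{(j)}\|_\infty\le CL^{3/2}\sqrt{\ell_j},\qquad\|t^{(j)}\|\le C\min\{nw_k,\ L^{3/2}\sqrt k\}.$$
Hence $\sqrt{\ell_j}\|t^{(j)}\|\le CL^{3/2}\varepsilon(\Theta)$ and
$$\|t^{(j)}\|_4^2\le\|t^{(j)}\|_\infty\|t^{(j)}\|\le CL^3\varepsilon(\Theta).$$
There are at most $CL$ levels, so $r(t)\le CL^5\varepsilon(\Theta)$.

The first two models share $(A,f_A)$, which determines $\hat\theta$. Conditionally on it, Proposition 3.2 for the set $A^c$ converts $f_{A^c}$ into $y'$ and back. The last two models share $(A,y')$, which determines $\hat\theta'$. Conditionally on it, Proposition 3.2 for $A$ converts $f_A$ into $y''$ and back. Adding these errors and the exceptional probabilities completes the proof. □

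### 3.2 Failure of equivalence

Under Cauchy noise, the data reveal directions in which the image is known more precisely than on average. Gaussian data contain no such information.

We use the Brascamp–Lieb inequality [2]. For a probability density $e^{-\Psi}$ on a convex set with $\nabla^2\Psi\succ0$, it states that $\mathrm{Var}(q)\le E\langle\nabla q,(\nabla^2\Psi)^{-1}\nabla q\rangle$ for smooth functions $q$.

**Theorem 3.2** (Nonequivalence). *Under Assumption 2.1, suppose that $s_{\lceil nL^2\rceil}\ge L^2/\sqrt n$. Then $\delta(\mathcal G_\tau,\mathcal C)\to1$, uniformly in $\tau\ge\sigma$.*

*Proof.* It suffices to treat $\tau=\sigma$, since noise can be added. Put $\rho=L^2/\sqrt n$. Choose a real space $V$ of dimension $k\in[nL^2,nL^2+2]$ spanned by Fourier modes with $|\hat h|\ge\rho$. Its projection $P$ has diagonal entries $\ell=k/m$.

Draw $t\sim N(0,P)$, conditioned on the convex set
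$$\mathcal K=\{t\in V:\ \|t\|_\infty\le\rho,\ \|(H|_V)^{-1}t\|_\infty\le\tfrac12\}.$$
Before conditioning, the coordinates in these two constraints have variances at most $\ell$ and $\ell/\rho^2\le CL^{-2}$. The conditioning therefore removes probability $o(1)$. We take $\theta=\frac12\mathbf 1+t\in\Theta$ and subtract $\frac12\mathbf 1$ from the data.

Let $v=(1+\sigma^{-2})^{-1}$. An action is a vector $a\in V$ and a matrix $0\preceq G\preceq2C_1\rho P$, where $C_1$ is fixed below. Its gain is
$$W=v\,\mathrm{tr}\,G-\langle t-a,G(t-a)\rangle .$$
Note that $\|G\|_F^2\le Ck\rho^2\le CL^6$.

*Gaussian data.* For the unconditioned prior, the posterior is normal with covariance $vP$. Given the data and any randomized action, we can write $t-a=\sqrt v\,PZ+e$ with a fixed vector $e$. Then
$$W\le v\big(\mathrm{tr}\,G-\langle Z,GZ\rangle\big)+v\,\frac{\langle Ge,Z\rangle^2}{\langle e,Ge\rangle},$$
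where the last term is omitted if $Ge=0$. The right side has second moment at most $C\|G\|_F^2$. Hence $\Pr(W\ge cL^4)\to0$ for every $c>0$, uniformly over all rules. This remains true for the conditioned prior.

*Cauchy data.* By (2.1), $\|M(\eta)\|\le\rho$ with probability tending to one. For a suitable $C_1$, the event $\|M(f)\|\le C_1\rho$ therefore has probability tending to one. On this event, let $G=M(f)+C_1\rho P$, and otherwise let $G=0$. Let $a$ be the posterior mean.

On the same event, the negative log posterior has Hessian $v^{-1}P+M(f-t')$ at $t'\in\mathcal K$. Its inverse on $V$ is $vP-v^2M(f-t')+O(\rho^2)$ in operator norm. Since $f-t=\eta$, the Brascamp–Lieb inequality gives
$$E[W\mid f]\ge v^2E[\mathrm{tr}(GM(\eta))\mid f]-Ck\rho^3,\qquad\mathrm{Var}(W\mid f)\le CL^6.\tag{3.3}$$
Here $k\rho^3\to0$, and
$$\mathrm{tr}(GM(\eta))=\|M(\eta)\|_F^2+\mathrm{tr}\big((M(f)-M(\eta))M(\eta)\big)+C_1\rho\,\mathrm{tr}\,M(\eta).$$

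Put $\zeta_i=\psi'(\eta_i)-\sigma^{-2}$. The first term equals $\sum_{i,l}\zeta_i\zeta_lP_{il}^2$. Its mean is $m\ell^2E\zeta_i^2\asymp L^4$, and its variance is at most $C\sum_{i,l}P_{il}^4\le C\ell^2k\to0$.

Next, $\psi'(f_i)-\psi'(\eta_i)=t_i\psi''(\eta_i)+O(\rho^2)$ and $E\psi''(\eta_i)=0$. Hence
$$E\|M(f)-M(\eta)\|_F^2\le C(\rho^2m\ell^2+k\rho^4)\le CL^{10}/n .$$
Also $E(\mathrm{tr}\,M(\eta))^2\le CL^4$. So the second and third terms tend to zero in mean absolute value.

By (3.3) and Chebyshev's inequality, $\Pr(W\ge cL^4)\to1$ for some $c>0$. Any kernel from $\mathcal G_\sigma$ to $\mathcal C$, followed by this Cauchy rule, is a Gaussian rule. Its total variation error must therefore tend to one. □

### 3.3 One-way conversion

Allowing a vanishing relative increase of the variance makes conversion possible far below the threshold of Theorem 3.2. Put
$$\epsilon=1/L,\qquad\tau_*^2=(1+\epsilon)\sigma^2 .$$
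We first treat a single small block of pixels.

**Proposition 3.3** (Conversion on a block). *Let $V\subset\mathbb R^N$, $N\le m$, have dimension $d\le2L^2$, and let its projection satisfy $P_{ii}\le\ell:=CL^{-36}$. There is a kernel that maps the law of $\theta+\eta$ to within $Cm^{-3}$ of $N(\theta,\tau_*^2I)$, for all $\theta\in V\cap[-2,2]^N$.*

*Proof.* *Step 1: an observable residual.* Put $\rho=L^3$, $\Psi(x)=-\sum_i\log p(x_i)$ and
$$\mathcal R=\{r\in\mathbb R^N:\ P\psi(r)=0,\ \|M(r)\|\le\sqrt\ell\,\rho\}.$$
Along $V$, the gradient of $\Psi$ is $P\psi$ and its Hessian is $\sigma^{-2}P+M$. For $v\in V$ we have $\|v\|_\infty\le\sqrt\ell\|v\|$. Thus $\Psi$ is strongly convex along $V$ within distance $4\rho$ of each $r\in\mathcal R$. Distinct points of $\mathcal R$ in one coset of $V$ are therefore more than $4\rho$ apart.

By (2.1) and Lemma 2.1, with probability at least $1-m^{-3}$,
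$$\|P\psi(\eta)\|\le CL^{3/2},\qquad\|M(\eta)\|\le C\sqrt{\ell L},\qquad\|Pg(f)-\theta\|\le CL^{5/2}.$$
Strong convexity then gives a point $r\in\mathcal R\cap(\eta+V)$ with $\|\eta-r\|\le CL^{3/2}$. It is the only point of $\mathcal R\cap(f+V)$ within distance $\rho$ of $f-Pg(f)$, so it can be found from the data. Note that $f-r=\theta+(\eta-r)$.

The balls $r+\{v\in V:\|v\|\le\rho\}$, $r\in\mathcal R$, are disjoint. Identify $V$ with $\mathbb R^d$ by an orthonormal basis, and disintegrate the law of $\eta$ along the cosets of $V$. Given that $\eta$ lies in the ball centred at $r$, the vector $x=(\eta-r)/\sigma$ has the density
$$\mu_r(x)\propto\phi_1(x)\,e^{-R(x)}\,1_{\{\sigma\|x\|\le\rho\}},\qquad R(x)=\Psi(r+\sigma x)-\Psi(r)-\tfrac12\|x\|^2 .$$
It suffices to construct probability densities $\nu_r$ with
$$\|\mu_r*\nu_r-\phi_{1+\epsilon}\|_1\le Cm^{-3}.\tag{3.4}$$
Indeed, we then add to $f-r$ the vector $\sigma x'$ with $x'\sim\nu_r$, and an independent $N(0,\tau_*^2(I-P))$ vector.

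*Step 2: expansion of $\mu_r$.* For a power series $Q=\sum q_\alpha x^\alpha$, use the submultiplicative norm $|Q|_s=\sum|q_\alpha|s^{|\alpha|}$. Take $s=L^4$ and $k=\lceil L^2\rceil$.

The Taylor coefficients of order $j\ge1$ of $\log p$ at real points are bounded by $2\xi^{-j}$. The $i$th pixel of $\sigma x$ is a linear form in $x$ whose norm $|\cdot|_{2s}$ is at most $Cs\sqrt{dP_{ii}}$. The series $R$ has no constant or linear term, and its quadratic term is $\frac{\sigma^2}2\langle x,M(r)x\rangle$. Using $\sum_iP_{ii}=d$, we get
$$|R|_{2s}\le Cs^2d^2\sqrt\ell\,\rho+Cs^3d^{5/2}\sqrt\ell\le C/L .$$

Let $\Pi$ be the Taylor polynomial of degree $k$ of $e^{-R}$. Then $|\Pi-1|_{2s}\le C/L$. On the support of $\mu_r$ we have $|e^{-R}-\Pi|\le2^{-k}$. Everywhere, $|\Pi(x)|\le2\max(1,\|x\|/s)^k\le2e^{\|x\|}$. Hence $\mu_r$ is within $Cm^{-3}$ in $L^1$ of $\phi_1\Pi/\int\phi_1\Pi$.

In one variable, the Hermite expansion of a monomial reads $x^j\phi_1=E[(Z-\partial)^j]\phi_1$. For $j\le k$, this polynomial in $\partial$ has norm $|\cdot|_s$ at most $(s+\sqrt j)^j\le(2s)^j$. Applying this in each variable gives
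$$\frac{\phi_1\Pi}{\int\phi_1\Pi}=(1-T(\partial))\phi_1,\qquad\deg T\le k,\quad T(0)=0,\quad|T|_s\le\tfrac14 .$$

*Step 3: deconvolution.* The signed density $\nu=\sum_{j<k}T(\partial)^j\phi_\epsilon$ has integral one and satisfies
$$\big((1-T(\partial))\phi_1\big)*\nu=\phi_{1+\epsilon}-T(\partial)^k\phi_{1+\epsilon}.\tag{3.5}$$
In one variable, $\partial^j\phi_a(z)=\phi_a(z)E(-z/a+\mathrm iZ/\sqrt a)^j$. Let $a\in\{\epsilon,1+\epsilon\}$, so that $k/\sqrt a\le s/2$. Every polynomial $Q$ of degree at most $k^2$ then satisfies
$$|Q(\partial)\phi_a(z)|\le|Q|_s\,\phi_a(z)\max\Big\{1,\frac{2\|z\|_\infty}{as}\Big\}^{k^2}.$$
Since $as^2\ge L^7$ and $k^2\le2L^4$, the integral of the right side over $\|z\|_\infty>as/2$ is at most $m^{-3}|Q|_s$.

As $\sum_{j\ge1}|T|_s^j\le1/3$, the function $\nu$ is positive on $\|z\|_\infty\le\epsilon s/2$, and its negative part has mass at most $Cm^{-3}$. The last term of (3.5) has $L^1$ norm at most $2\cdot4^{-k}$. The normalized positive part of $\nu$ therefore satisfies (3.4). □

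**Theorem 3.3** (One-way conversion). *Under Assumption 2.1, let*
$$\vartheta=n\max\{|\hat h(\omega)|:\ \|\omega\|_\infty>n/L^{21}\}.$$
*Then $\delta(\mathcal C,\mathcal G_{\tau_*})\le C(\vartheta+m^{-1})$.*

*Proof.* We may assume $\vartheta\le1/2$. Put $q=\lceil L^{20}\rceil$ and divide the image into rectangles with sides between $q$ and $2q$. On each rectangle, let $V$ consist of the polynomials of degree less than $\lceil L\rceil$ in each variable.

By Markov's inequality for derivatives, a univariate polynomial of this degree is at least half of its maximum modulus at $cq/L^2$ or more of the grid points of a side. The univariate projections thus have diagonal entries at most $CL^2/q$. Taking tensor products gives $P_{ii}\le CL^{-36}$.

The part of $\theta=Hu$ with frequencies $\|\omega\|_\infty>n/L^{21}$ has norm at most $\vartheta$. The rest is a combination of exponentials whose coefficients have total modulus at most $n$. Their phases vary by at most $C/L$ on each rectangle. Taylor expansion approximates this part by an element of $V$, with error at most $n(C/L)^L\le m^{-2}$ per pixel.

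Hence $\theta$ is within $\vartheta+m^{-1}$ of a piecewise polynomial $\theta'\in[-2,2]^m$. Apply Proposition 3.3 independently on the rectangles, of which there are at most $m$. Remark 2.1(b) allows us to pass between $\theta$ and $\theta'$ in both models. □

### 3.4 Failure of conversion

If detail at the pixel scale remains visible through the blur, then the fourth moment of $\psi(\eta_i)$ obstructs conversion.

**Theorem 3.4** (No conversion). *Under Assumption 2.1, suppose that one of the following holds with a fixed $c_0>0$:*

*(a) $s_{\lceil c_0m\rceil}\ge\sqrt L/n$;*

*(b) $\|HD_x^+\|\ge c_0/n$ and $\|HD_x^+\|_F\ge c_0n\|HD_x^+\|$.*

*Then $\liminf\delta(\mathcal C,\mathcal G_{\tau_n})>0$ whenever $\tau_n\to\sigma$. Moreover, $\liminf\Delta(\mathcal C,\mathcal G_{\tau_n})>0$ for every sequence $\tau_n>0$.*

*Proof.* In case (a), let $P$ project onto the space $V$ of Fourier modes with $|\hat h|\ge\sqrt L/n$, and put $T=(H|_V)^{-1}P/n$. In case (b), put $T=D_x^+/(n\|HD_x^+\|)$. In both cases, $G=HT$ commutes with translations, $\|G\|\le1/n$ and $\|G\|_F\ge c$.

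Let $\zeta$ be a vector of independent random signs. Then $\|T\zeta\|_\infty\le C$ with probability at least $1-2/m$; in case (a) this follows from (2.1). For a small constant $\lambda>0$, put $t=\lambda G\zeta$. Thus $\|t\|\le\lambda$, and $\theta=\frac12\mathbf 1+t$ belongs to $\Theta$ with probability at least $1-2/m$. The matrix $\Sigma=mGG^T$ satisfies $\Sigma_{ii}\ge c$, and $v=\sum_l\Sigma_{il}^2\le1$ does not depend on $i$.

An action is a vector $a\in[-R,R]^m$, with gain
$$W=\lambda^{-2}\langle a,t\rangle-\frac3{4m}\sum_i|a_i|^{4/3}.$$

Let $\tau_n\to\sigma$. In either model, let $\Lambda_t$ be the likelihood ratio of $\theta$ against $\frac12\mathbf 1$, and let $S$ be its gradient at $t=0$. Let $E_0$ refer to data drawn at $\frac12\mathbf 1$, independently of $t$.

Given $t$, we have $\Lambda_t=\prod_i(1+X_i)$ with independent centred $X_i$, where $E_0X_i^2\le Ct_i^2$ and $E_0(X_i-t_iS_i)^2\le Ct_i^4$. Products over distinct index sets are orthogonal, so
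$$E_0(\Lambda_t-1-\langle t,S\rangle)^2\le C\lambda^4 .$$
Under $E_0$, any randomized action is independent of $t$, and $E_0\langle a,t\rangle^4\le3\lambda^4R^4$. The Cauchy–Schwarz inequality now gives, uniformly over all rules,
$$EW=E_0[\Lambda_tW]=\frac1m\sum_iE_0\Big[a_i(\Sigma S)_i-\frac34|a_i|^{4/3}\Big]+O_R(\lambda),\qquad EW^2\le C_{R,\lambda}.$$

Young's inequality states that $ax-\frac34|a|^{4/3}\le x^4/4$, with equality at $a=x^3$. For Cauchy data, $S_i=\psi(\eta_i)$, and
$$E_0(\Sigma S)_i^4=\sigma^{-4}\Big(3v^2-\frac32\sum_l\Sigma_{il}^4\Big)\le3\sigma^{-4}v^2-c .$$
For Gaussian data, take $a_i=(\Sigma S)_i^3$ if this lies in $[-R,R]$, and $a_i=0$ otherwise. The expectation of the bracket then tends to $\frac34\tau_n^{-4}v^2$ as $R\to\infty$, uniformly in $n$.

Choose $R$ large and then $\lambda$ small. For large $n$, this Gaussian rule beats every Cauchy rule by a fixed amount. On the other hand, a conversion with error $\delta$ gives a Cauchy rule whose expected gain is within $C_{R,\lambda}\sqrt{\delta+2/m}$ of the Gaussian one. This proves the first claim.

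For the second claim, compare the constant images $\frac12\mathbf 1$ and $(\frac12+\frac1n)\mathbf 1$. Their laws have total variation distance $2\Phi(1/(2\tau_n))-1$ in $\mathcal G_{\tau_n}$. In $\mathcal C$, this distance tends to $2\Phi(1/(2\sigma))-1$, by the central limit theorem for the log likelihood ratio. So $\Delta\to0$ along a subsequence would force $\tau_n\to\sigma$ there, contradicting the first claim. □

## 4 Results for standard blurring kernels

Throughout this section Assumption 2.1 holds. We first keep the optical system fixed and refine the grid.

**Theorem 4.1** (Fixed point spread function). *Let $\kappa$ be a bounded probability density of bounded variation on the unit torus, and let $h_i$ be its integral over pixel $i$. Then*
$$\Delta(\mathcal C,\mathcal G_\sigma)\le C_\kappa L^5n^{-1/5}.$$
*This includes average, disk and truncated Gaussian kernels of fixed physical size.*

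*Proof.* We have $\|h\|_\infty\le C/m$ and $\|h(\cdot+r)-h\|_1\le C\|r\|/n$ for every shift $r$. Parseval's identity gives
$$\sum_\omega|\hat h(\omega)|^2\,|e^{2\pi\mathrm i\omega\cdot r/n}-1|^2\le C\|r\|/n .$$
For $1\le R\le n/2$, take $r$ along each axis with length $\lceil n/(8R)\rceil$. This bounds the sum of $|\hat h|^2$ over $R\le\|\omega\|_\infty<2R$ by $C/R$. Summing over dyadic $R$ gives $\sum_{l\ge k}s_l^2\le Ck^{-1/2}$, so $s_k\le Ck^{-3/4}$. Hence $\varepsilon(\Theta)\le Cn^{-1/5}$, and Theorem 3.1 applies. □

We now let the width $b\in[1,n/2]$, measured in pixels, depend on $n$. Four families are considered:

- the Gaussian kernel with standard deviation $b$, sampled, periodized and normalized;
- kernels of order $\beta>0$, meaning that $|\hat h(\omega)|\asymp(1+b\|\omega\|/n)^{-\beta}$ uniformly in $n$, $b$ and $\omega$;
- the $b\times b$ average kernel, for integer $b$;
- horizontal motion blur, the $1\times b$ average, for integer $b$.

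"Conversion" means that $\delta(\mathcal C,\mathcal G_{\tau_n})\to0$ for some $\tau_n\to\sigma$. "Equivalence" means that $\Delta(\mathcal C,\mathcal G_\sigma)\to0$.

**Theorem 4.2** (Thresholds in the blur width). *The statements in Table 1 hold.*

Table 1: Ranges of the blur width $b$, with $L=\log n^2$.

| Kernel | No conversion | Conversion | No equivalence | Equivalence |
|---|---|---|---|---|
| Gaussian | $b=O(\sqrt L)$ | $b\ge L^{22}$ | $b\le n^{1/2}L^{-1}$ | $b\ge n^{1/2}L^4$ |
| Order $\beta>1$ | $b\le n^{1/\beta}L^{-1}$ | $b\ge n^{1/\beta}L^{22}$ | $b\le n^{\frac{\beta+1}{2\beta}}L^{-4}$ | $b\ge n^{\frac{\beta+1}{2\beta}}L^6$ |
| Average | $b\le n^{1/2}L^{-1}$ | $b\ge n^{3/4}L^5$ | $b\le n^{3/4}L^{-3}$ | $b\ge n^{3/4}L^5$ |
| Order $\beta\le1$ | all $b$ | never | all $b$ | never |
| Horizontal motion | all $b$ | never | all $b$ | never |

*In the first three rows, $\Delta(\mathcal C,\mathcal G_\sigma)\to1$ in the range marked "No equivalence". In the last two rows, equivalence fails for every choice of variance.*

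*Proof.* For the Gaussian kernel, Poisson summation gives $\hat h(\omega)\asymp\exp(-2\pi^2b^2\|\omega\|^2/m)$. Thus
$$ce^{-Ckb^2/m}\le s_k\le Ce^{-ckb^2/m},\qquad\varepsilon(\Theta)\le CLn/b^2.$$
For a kernel of order $\beta>1$,
$$s_k\asymp(1+b\sqrt k/n)^{-\beta},\qquad\varepsilon(\Theta)\le Cn\,b^{-2\beta/(\beta+1)}.$$
In both cases, the four columns follow by substitution into Theorems 3.4(a), 3.3, 3.2 and 3.1, respectively.

For the average kernel, $|\hat h|$ is a product of two factors $|\sin(\pi b\omega_a/n)|/(b|\sin(\pi\omega_a/n)|)$, $a=1,2$. Each factor is at most $\min\{1,n/(2b|\omega_a|)\}$. Counting lattice points under a hyperbola gives $s_k\le CLm/(b^2k)$, so $\varepsilon(\Theta)\le CL^{2/3}nb^{-4/3}$.

Conversely, for $1\le R\le n/2$, each factor is at least $c\min\{1,n/(bR)\}$ for a fixed fraction of the integers $1\le\omega_a\le R$. Hence $s_k\ge c\min\{1,m/(b^2k)\}$ for $k\le cm$. The third row follows from Theorems 3.1, 3.2 and 3.4(a).

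For order $\beta\le1$, the singular values of $HD_x^+$ are at most $Cb^{-\beta}$. They are at least $cb^{-\beta}\ge c/n$ when $|\omega_1|\ge n/4$. For motion blur, $bHD_x^+$ is a difference of two distinct shifts. Therefore $\sqrt2/b\le\|HD_x^+\|\le2/b$ and $\|HD_x^+\|_F=\sqrt2\,n/b$. In both cases Theorem 3.4(b) applies. □

**Remark 4.1.** For Gaussian blur with $L^{22}\le b\le\sqrt n/L$, Theorems 3.2 and 3.3 give
$$\delta(\mathcal C,\mathcal G_{\tau_*})\to0,\qquad\delta(\mathcal G_{\tau_*},\mathcal C)\to1 .$$
In this range every Gaussian method has a Cauchy counterpart, but some Cauchy procedures have no Gaussian counterpart. In contrast, a kernel that is fixed in pixel units, such as a $9\times9$ mask, satisfies Theorem 3.4(b) as $n\to\infty$. For such a kernel, conversion at variance $2\xi^2+o(1)$ is impossible.

## 5 Conclusions

In this paper, we compared Cauchy and Gaussian deblurring over all bounded images, for known periodic blurs and a fixed noise level. When the singular values of the blur decay fast enough, Cauchy noise of level $\xi$ is asymptotically equivalent to Gaussian noise of variance $2\xi^2$. For Gaussian blur and blurs of order $\beta>1$, one-way conversion starts at a much smaller width than equivalence, and both thresholds were determined up to logarithmic factors.

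The results are asymptotic. The logarithmic factors were not optimized, and no claim is made about the running time of the conversions. For the average kernel we located the equivalence threshold $n^{3/4}$, while its conversion threshold was only shown to lie between $n^{1/2}$ and $n^{3/4}$, up to logarithms.
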